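# Sharp Convergence Thresholds for Naive Policy Iteration in Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy iteration solves every discounted Markov decision process, but its direct extension to zero-sum Markov games, the naive policy iteration of Pollatschek and Avi-Itzhak, can cycle. This paper determines exactly when the method is guaranteed to converge. For discount factor $\gamma$, lookahead depth $h$ and $m$ evaluation steps, let $\lambda=\gamma^h(2-\gamma^{m-1}-\gamma^m)/(1-\gamma)$, except that $\lambda=2\gamma$ for turn-based games with $h=1$ and $m\ge2$. Using comparison switching systems and games that attain their bounds, we prove that the method converges on all games if and only if $\lambda<1$, and that $\lambda$ is then its exact worst-case rate. For the original algorithm, the condition is $\gamma<1/3$ in general and $\gamma<1/2$ in turn-based games. Whenever $\lambda>1$, convergence fails on an open set of games, and deciding whether a given run converges is PSPACE-hard.

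## I. INTRODUCTION

Many reinforcement learning methods alternate between choosing a greedy policy and evaluating it. In a discounted Markov decision process, this scheme converges for every discount factor, whether the evaluation is exact or is stopped after finitely many steps [1].

In zero-sum Markov games [2], the standard convergent extension solves a whole Markov decision process in each iteration [3]. Pollatschek and Avi-Itzhak [4] proposed a cheaper method, now called *naive policy iteration*, in which both players improve at once and the resulting pair is evaluated. It is Newton's method for Shapley's equation and the tabular form of training by self-play. They proved convergence under a restriction on the discount factor and the transition probabilities. Van der Wal [5] showed that the method can cycle, and Condon [6] showed that it can also fail in turn-based games. Much subsequent work has therefore modified the algorithm [7], [8], and the line-search modification of [7] was recently found to fail as well [9].

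Winnicki and Srikant [10] showed that lookahead restores convergence. With depth $h$ and $m$ evaluation steps, their sufficient condition is
$$\gamma^{h-1}+2(1+\gamma^m)\frac{\gamma^{h-1}}{1-\gamma}<1 .$$
This condition never holds for the original algorithm, and it requires a depth of order $(1-\gamma)^{-1}\log(1-\gamma)^{-1}$. To our knowledge, three questions have remained open: the exact range of parameters in which the method converges, whether such deep lookahead is necessary, and whether the convergent instances outside that range can be recognized efficiently.

We answer these questions, and we write one of our upper bounds in the form used in the analysis of Stackelberg Q-value iteration by Jeong and Lee [11], which builds on [12]. They enclose the iteration between two switching systems whose modes are *mixed pairs*, formed from one player's current policy and the other player's equilibrium policy. Policy evaluation, which they do not consider, brings in a third matrix: that of the pair actually played. We show that in general games the mixed pairs place no constraint on this matrix, so the comparison bound is attained. In turn-based games, each row of a mixed pair belongs to one of the two pairs being compared, and this gives a better rate when there is no lookahead.

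Our contributions are as follows. (i) We find the exact convergence region, and the exact worst-case rate inside it, for all $(\gamma,h,m)$ in both general and turn-based games. (ii) We show that the depth in [10] is essentially necessary, even in deterministic turn-based games with two actions per state. (iii) We show that deciding convergence is PSPACE-hard for every fixed choice of parameters above the threshold. In turn-based games, the original algorithm thus stops after linearly many iterations for each $\gamma<1/2$, while its convergence is PSPACE-complete for each rational $\gamma>1/2$.

Several ingredients have precedents. The sufficiency of $\gamma<1/3$ for the original algorithm is a standard Newton estimate, and we claim only its sharpness. Absolute value equations correspond to special two-action turn-based games. For them, Newton's method is known to converge below $1/2$ and to cycle in examples slightly above it [13], [14], and our Lemma 4.1 is a variant of the cyclic example in [13]. The value $1/2$ and a six-state ring also occur in the counterexample of Williams and Baird [15] for asynchronous single-agent policy iteration. Encoding an iterated circuit in a policy iteration algorithm follows Fearnley and Savani [16], who study the path of an algorithm that always converges.

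## II. PRELIMINARIES AND PROBLEM FORMULATION

**Zero-sum Markov games and naive policy iteration.** A game has a finite state space, finite action sets, transition probabilities $P(s'\mid s,a,b)$, a discount factor $\gamma\in(0,1)$, and rewards $r(s,a,b)$ paid by the minimizer to the maximizer. It is *turn-based* if at each state at most one player has more than one action. All norms are sup norms, and inequalities between vectors are entrywise.

For a pair $\pi=[\mu,\nu]$ of stationary, possibly randomized, policies, let $T_\pi V=r_\pi+\gamma P_\pi V$. The Shapley operator $T$ assigns to each state $s$ the value of the matrix game
$$r(s,a,b)+\gamma\sum_{s'}P(s'\mid s,a,b)V(s').$$
It is a $\gamma$-contraction with fixed point $V_*$ [2]. A pair $\pi$ is *greedy* for $V$ if it is a saddle point of all these matrix games, in which case $T_\pi V=TV$.

Fix $h\in\{1,2,\dots\}$ and $m\in\{1,2,\dots,\infty\}$. A *run* is a sequence satisfying
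$$W_k=T^{h-1}V_k,\qquad \pi_k\text{ is greedy for }W_k,\qquad V_{k+1}=T_{\pi_k}^mW_k. \tag{1}$$
Here $T_\pi^\infty W$ is the value of $\pi$, and $\infty-1=\infty$. The algorithm of [4] is the case $h=1$, $m=\infty$. With the residual $g(W)=TW-W$, every pair $\pi$ that is greedy for $W$ satisfies
$$T_\pi^jW=W+\sum_{0\le i<j}(\gamma P_\pi)^ig(W). \tag{2}$$

**Switching system.** We call one application of $T$ or $T_\pi$ a *sweep*. The sweeps form an affine switching system whose mode is a policy pair. Value iteration selects a new mode at every sweep, whereas (1) holds the mode $\pi_k$ for $m$ sweeps. In either case, all vectors produced have norm at most $\max\{\|V_0\|,\max|r|/(1-\gamma)\}$.

**Problem formulation.** We consider two classes, general games and turn-based games, and ask when every run converges to $V_*$.

**Definition 2.1 (Rate).** Let $\sigma_j=\sum_{0\le i<j}\gamma^i$, $\tau=\sigma_m-1=\gamma\sigma_{m-1}$, and
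$$\rho=\gamma^h(\sigma_m+\sigma_{m-1})=\gamma^{h-1}\big(\gamma+(1+\gamma)\tau\big).$$
For the turn-based class with $h=1$ and $m\ge2$, set $\lambda=2\gamma$. In all other cases, set $\lambda=\rho$.

Note that $\lambda\ge1$ implies $m\ge2$.

**Definition 2.2 (Strict run).** A run is *strict* if every $\pi_k$ is pure and there is $\kappa>0$ such that, in every matrix game at every $W_k$, a player who switches to another action loses at least $\kappa$.

A strict run is the only run from its initial vector.

**Definition 2.3 (Mirrored games).** A mirrored game consists of an absorbing *sink* with reward zero and of *units*. A unit $v$ is a pair of states $v,\bar v$. We use vectors that vanish at the sink and satisfy $V(v)=-V(\bar v)=:x_v$. A rule such as
$$x_v\leftarrow\max\{r_1+\gamma x_u,\ r_2-\gamma x_{u'}\}$$
means that the maximizer moves at $v$. The first action pays $r_1$ and leads to $u$, and the second pays $r_2$ and leads to $\bar u'$. The state $\bar v$ belongs to the other player and has negated rewards and mirrored successors. Rules with $\min$ are read in the same way. A term $\pm\gamma p\,x_u$ denotes a transition of probability $p$, and unassigned probability goes to the sink.

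The form of $V$ is preserved as long as $v$ and $\bar v$ use corresponding actions, which will always be the case. We often write the name of a unit for its value.

## III. SADDLE-POINT INEQUALITIES AND THEIR CONVERSE

We begin with the classical inequality behind the comparison systems of [11]. In a zero-sum game, their relaxed best-response condition holds without slack.

**Lemma 3.1 (Mixed pairs).** If $[\mu,\nu]$ is greedy for $U$ and $[\mu',\nu']$ is greedy for $U'$, then
$$\gamma P_{[\mu',\nu]}(U-U')\le TU-TU'\le\gamma P_{[\mu,\nu']}(U-U').$$

*Proof.* The saddle-point property gives $TU\le T_{[\mu,\nu']}U$ and $TU'\ge T_{[\mu,\nu']}U'$. Subtracting gives the upper bound. Exchanging the roles of $U$ and $U'$ gives the lower bound. ∎

In a turn-based game, the mixed pair agrees with $[\mu,\nu]$ at the maximizer's states and with $[\mu',\nu']$ at the minimizer's states. This allows us to compare two pairs even after they have ceased to be greedy.

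**Lemma 3.2 (Turn-based comparison).** In a turn-based game, let $\pi$ be greedy for $U$ and $\pi'$ be greedy for $U'$. For all $Z,Z'$,
$$\|T_\pi Z-T_{\pi'}Z'\|\le2\gamma\operatorname{diam}\{U,U',Z,Z'\}.$$

*Proof.* For any vector $X$,
$$T_\pi Z-T_{\pi'}Z'=\gamma P_\pi(Z-X)+(T_\pi X-T_{\pi'}X)+\gamma P_{\pi'}(X-Z').$$
At a state of the maximizer take $X=U'$, and at any other state take $X=U$. In both cases the middle term is nonpositive at that state, which proves the upper bound. The lower bound follows by symmetry. ∎

No such improvement is available in general games. The next lemma shows that the transition of the greedy pair can be prescribed independently of the values of $T$. It is a finite version of the min–max representation of monotone nonexpansive maps [17].

**Lemma 3.3 (Realization).** Let $N$ be a set of states. For $i=1,\dots,n$, let $U^i\in\mathbb R^N$, $t^i\in\mathbb R$ and $z^i\in N$ satisfy
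$$t^i-t^j<\gamma\max_{s'\in N}\big(U^i(s')-U^j(s')\big)\qquad(i\ne j). \tag{3}$$
Then a state can be given $n$ actions per player, with deterministic transitions, so that the following holds. At every vector that agrees with $U^i$ on $N$, the pair $(i,i)$ is a strict saddle point with value $t^i$ and successor $z^i$. If (3) holds only weakly, the same is true without strictness.

*Proof.* Give $(i,i)$ the successor $z^i$ and the reward $t^i-\gamma U^i(z^i)$. For $i\ne j$, give $(i,j)$ a successor $s'$ attaining the maximum in (3). Let its reward be the midpoint of
$$\big[t^i-\gamma U^i(s'),\ t^j-\gamma U^j(s')\big].$$
The entry $(i,j)$ then exceeds $t^i$ at $U^i$ and is less than $t^j$ at $U^j$. Hence, at $U^i$, the entry $(i,i)$ is the smallest in its row and the largest in its column. ∎

Suppose that $N$ consists of whole units and the sink. Then the maximum in (3) equals $\|U^i-U^j\|$. The condition $|t^i-t^j|<\gamma\|U^i-U^j\|$ therefore lets us realize both states of a unit, with opposite values and mirrored successors.

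Lemma 3.1 also holds when the minimizer observes the maximizer's action before moving, as in [11], and Lemma 3.3 produces pure saddle points. Our results for general games therefore hold for that leader–follower protocol as well.

## IV. FINITE-TIME ANALYSIS BELOW THE THRESHOLD

### A. Construction of Upper and Lower Comparison Systems

Write $\pi_k=[\mu_k,\nu_k]$, and let $[\mu_*,\nu_*]$ be greedy for $V_*$. Define $N_k=\sum_{1\le i<m}(\gamma P_{\pi_k})^i$ and
$$A_k^U=\gamma(I+N_k)P_{[\mu_k,\nu_*]}-N_k,\qquad A_k^L=\gamma(I+N_k)P_{[\mu_*,\nu_k]}-N_k .$$

**Proposition 4.1.** Every run satisfies
$$A_k^L(W_k-V_*)\le V_{k+1}-V_*\le A_k^U(W_k-V_*),$$
and both matrices have norm at most $\gamma+(1+\gamma)\tau$.

*Proof.* By (2),
$$V_{k+1}-V_*=(I+N_k)(TW_k-V_*)-N_k(W_k-V_*).$$
Since $I+N_k$ is nonnegative, we can substitute the bounds of Lemma 3.1 for $TW_k-TV_*$. The norm estimate follows from $\|N_k\|=\tau$. ∎

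### B. Finite-Time Error Bound

**Theorem 4.1.** If $\lambda<1$, then every run on every game of the class satisfies
$$\|V_k-V_*\|\le C\lambda^k\|V_0-V_*\|.$$
Here $C=4/(1-2\gamma)$ for the turn-based class with $h=1$ and $m\ge2$, and $C=1$ otherwise.

*Proof.* Since $\|W_k-V_*\|\le\gamma^{h-1}\|V_k-V_*\|$, Proposition 4.1 gives, for all parameters,
$$\|V_{k+1}-V_*\|\le\rho\|V_k-V_*\|. \tag{4}$$
It remains to treat turn-based games with $h=1$ and $\gamma<1/2$. Let
$$\mathcal Y_k=\{V_*\}\cup\{T_{\pi_l}^jV_l:\ l\ge k,\ 0\le j\le m\},$$
and let $D_k<\infty$ be the diameter of this set.

Every element of $\mathcal Y_{k+1}$ has the form $T_\pi Z$, where $\pi$ is greedy for some $U$ and $Z,U\in\mathcal Y_k$. For $V_*$, take $Z=U=V_*$. For $j\ge1$, take $U=V_l$ and $Z=T_{\pi_l}^{j-1}V_l$. For $j=0$, first write $V_l=T_{\pi_{l-1}}^mV_{l-1}$. Lemma 3.2 now gives
$$D_{k+1}\le2\gamma D_k .$$

Let $R=\|V_0-V_*\|$. Applying (4) with $j$ in place of $m$ shows that every $T_{\pi_0}^jV_0$ lies within $2R$ of $V_*$, because $2\gamma/(1-\gamma)<2$. Thus $D_0\le4R+D_1\le4R+2\gamma D_0$. The result follows from $\|V_k-V_*\|\le D_k$. ∎

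The action-elimination argument of [18], [19] turns this bound into finite termination.

**Corollary 4.1.** Consider a turn-based game with $n$ state–action pairs, and suppose that $m=\infty$, $\lambda<1$, and the pairs $\pi_k$ are pure. Let $J$ be the least integer with $C\lambda^J(1+\gamma)<1-\gamma$. Then $V_{nJ+1}=V_*$.

*Proof.* Let $\Delta_k=\|T_{\pi_k}V_*-V_*\|$. Since $(I-\gamma P_{\pi_k})(V_{k+1}-V_*)=T_{\pi_k}V_*-V_*$, we have
$$(1-\gamma)\|V_{k+1}-V_*\|\le\Delta_k\le(1+\gamma)\|V_{k+1}-V_*\|.$$
If $\Delta_k>0$, Theorem 4.1 gives $\Delta_l<\Delta_k$ for all $l\ge k+J$. The state–action pair attaining $\Delta_k$ is therefore not used from iteration $k+J$ on. This cannot happen for all of $k=0,J,\dots,nJ$. ∎

### C. Tightness of the Rate

The factor $2\gamma$ is attained by a chain along which a single wrong decision travels.

**Lemma 4.1 (Pulse propagation).** Let $h=1$, $m\ge2$ and $\sqrt2\gamma<\theta<2\gamma$. Consider the chain
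$$x_0\leftarrow0,\qquad x_j\leftarrow\min\{\gamma x_{j-1},\ \theta^j-\gamma x_{j-1}\}\quad(1\le j\le L).$$
Say that it has a *pulse at $k$* if $x_j=0$ for $j<k$, $x_k=\theta^k$, and $x_j\le\gamma^{j-k}\theta^k$ for $j>k$. For $k<L$, one iteration of (1) turns a pulse at $k$ into a pulse at $k+1$. All choices have margins bounded away from zero.

*Proof.* Unit $j$ prefers its second action exactly when $2\gamma x_{j-1}>\theta^j$. This holds for $j=k+1$ and fails for $j\le k$. It also fails for $j\ge k+2$, where $2\gamma x_{j-1}\le2(\gamma/\theta)^2\theta^j<\theta^j$.

After one sweep, $x_0,\dots,x_k$ vanish. Hence $x_{k+1}=\theta^{k+1}$ from the second sweep on. The bounds $x_j\le\gamma^{j-k-1}\theta^{k+1}$ for $j\ge k+1$ hold initially and are preserved by each sweep. ∎

**Theorem 4.2.** Let $0<\theta<\lambda<1$ and $K\ge1$. The class contains a game with deterministic transitions and an initial vector $V_0\ne V_*$ for which the first $K$ greedy pairs are unique and
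$$\|V_K-V_*\|\ge\frac{1-\gamma}{1+\gamma}\,\theta^K\|V_0-V_*\|.$$

*Proof.* We may assume that $\theta$ is close to $\lambda$.

*Turn-based games, $h=1$.* For $m=1$, use $x\leftarrow\gamma x$. For $m\ge2$, use Lemma 4.1 with $L=K$ and $V_0=(1,0,\dots,0)$. In both cases $V_*=0$.

*General games, $h=1$.* Choose $t\in(0,\gamma)$ with $t+(1+t)\tau=\theta$. Apply Lemma 3.3 to a single unit at the points $x=0$ and $x=(-\theta)^k$, $0\le k\le K$. At each point prescribe the value $-tx$ and a self-loop. Then $V_*=0$, and by (2) an iteration maps each of these points $x$ to $-tx-\tau(1+t)x=-\theta x$.

*Both classes, $h\ge2$.* We build an acyclic turn-based game. Fix an integer $n\ge1$ and $\delta>0$. Start with the unit $z_0\leftarrow1$, with initial value $0$. For each $k=0,\dots,K-1$, put $d_0=z_k$, let $q_0$ be the sink, and add new units
$$\begin{aligned}
d_j&\leftarrow\gamma d_{j-1}&&(1\le j\le h-2),\\
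q_i&\leftarrow\min\{\gamma d_{h-2},\ c_i+\gamma q_{i-1}\}&&(1\le i\le n),\\
z_{k+1}&\leftarrow\max\{\gamma q_n,\ c-\gamma q_n\}.
\end{aligned}$$
A new unit does not affect the trajectories of its successors. We can therefore choose the rewards $c_1,\dots,c_n,c$ in order so that, at $W_k$, each second action wins by a margin in $(0,\delta]$. Avoiding finitely many values excludes ties at $W_0,\dots,W_{K-1}$. Give each new unit the initial value that makes its initial residual zero. Then $\|g(V_0)\|=1$.

Let $G_k=g(V_k)(z_k)$, so that $G_0=1$, and let $U=T^{h-2}V_k$. The rules for the $d_j$ give $g(U)(d_{h-2})=\gamma^{h-2}G_k$. Since $W_k=TU$,
$$g(W_k)(q_i)\ge\gamma W_k(d_{h-2})-\delta-\gamma U(d_{h-2})=\gamma^{h-1}G_k-\delta=:G'.$$
By (2), $T_{\pi_k}^jW_k(q_n)\ge W_k(q_n)+\sigma_{\min(j,n)}G'$. Consequently,
$$\begin{aligned}
V_{k+1}(z_{k+1})&\le\gamma W_k(q_n)+\delta-\gamma\sigma_{\min(m-1,n)}G',\\
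TV_{k+1}(z_{k+1})&\ge\gamma W_k(q_n)+\gamma\sigma_{\min(m,n)}G'.
\end{aligned}$$
Subtracting gives
$$G_{k+1}\ge\gamma\big(\sigma_{\min(m,n)}+\sigma_{\min(m-1,n)}\big)(\gamma^{h-1}G_k-\delta)-\delta.$$
As $n\to\infty$ and $\delta\to0$, the resulting lower bound on $G_K$ tends to $\rho^K$, so we can arrange $G_K\ge\theta^K$. The claim follows from
$$(1-\gamma)\|V-V_*\|\le\|g(V)\|\le(1+\gamma)\|V-V_*\|.\qquad∎$$

## V. NON-CONVERGENCE AT AND ABOVE THE THRESHOLD

### A. Simulation of Boolean Networks

A *network* is a map $f:\{0,1\}^{n+1}\to\{0,1\}^{n+1}$ in which each coordinate $f_v$, $0\le v\le n$, is the AND or the OR of two coordinates. It comes with an initial vector $y$ satisfying $y_0=1$. The network *halts* if coordinate $0$ of some iterate $f^k(y)$ is zero. The one-node network $f_0(y)=y_0\wedge y_0$ does not halt.

Halting is PSPACE-hard by the following standard reduction. Write one step of a polynomial-space machine as a layered monotone circuit, representing each bit together with its negation. Identify the output layer with the input layer, and initialize each layer with its value on the starting configuration. The input layer then runs through the configurations of the machine. Take node $0$ to be the input bit that means "not accepting."

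We say that a game and an initial vector *simulate* a network if two conditions hold:

- If the network halts, the run converges to $V_*$.
- If the network does not halt, the run is strict and does not converge to $V_*$.

In this subsection, a tie at a state with only one active player is resolved in favor of the first action. No other ties will occur. For fixed $h$, $m$ and rational $\gamma$, each construction below has rational data and takes polynomial time.

For $y$ with $y_0=1$, put $F_v(y)=f_v(y)\wedge f_0(y)$. The iterates of $F$ follow those of $f$ until the network halts, at which point they equal $0$.

**Proposition 5.1.** If $h=1$ and $\rho>1$, every network is simulated by a general game.

*Proof.* Let $t=(1-\tau)/(1+\tau)$, so that $t+(1+t)\tau=1$. We have $t<\gamma$ because $\rho>1$, and $t>-\gamma$ because $(1-\gamma)\tau\le\gamma$.

Use one unit for each node. For unit $v$, let $N$ consist of the sink, unit $0$, and the inputs of nodes $0$ and $v$. We prescribe data at the zero vector and at the restrictions to $N$ of the vectors $\pm y$, where $y$ is Boolean with $y_0=1$. There are at most $33$ such points. At $\pm y$ with $F_v(y)=1$, prescribe the value $\mp t$ and the successor state $0$. At all other points, prescribe the value $0$ and the sink.

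Distinct points are at distance at least $1$. Their values differ by at most $|t|$ unless the points have opposite signs, in which case their distance is $2$ and their values differ by at most $2|t|$. Hence Lemma 3.3 applies, and $V_*=0$.

Suppose that $V_k=\pm y$ with $y_0=1$. If $f_0(y)=0$, then $V_{k+1}=0$. Otherwise unit $0$ takes a self-loop and has residual $\mp(1+t)$, so (2) gives
$$V_{k+1}=\mp\big(t+(1+t)\tau\big)F(y)=\mp F(y).$$
Starting from $V_0=y$, the run therefore reaches $0$ if the network halts and has norm $1$ forever if it does not. ∎

**Proposition 5.2.** If $h=1$, $m\ge2$ and $\gamma>1/2$, every network is simulated by a deterministic turn-based game with at most two actions per state.

*Proof.* Since $y_0$ supplies the constant $1$, we can compute $F$ with gates of the form $u\wedge\neg u'$. A gate with $u'$ equal to the constant $0$ is a *buffer*. By inserting buffers, arrange the gates in layers $1,\dots,D$, with $D\ge3$, so that:

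- each gate reads only the preceding layer;
- layers $1$, $D-1$ and $D$ consist of buffers;
- of any two consecutive layers, at least one consists of buffers.

Choose a rational $\theta$ with $\max\{1,\sqrt2\gamma\}<\theta<2\gamma$, and the least $L$ with $(3\gamma/4)^D\theta^L\ge1$. Set $c_l=(3\gamma/4)^l\theta^L$ for $0\le l<D$, and $c_D=1$. A gate in layer $l$ becomes the unit
$$x\leftarrow\min\{-\gamma x_{u'},\ c_l-\gamma x_u\},$$
where $u'$ is the sink for a buffer. It prefers its second action exactly when $\gamma(x_u-x_{u'})>c_l$.

Output $v$ of layer $D$ serves as the head $x_0$ of a chain of length $L$ as in Lemma 4.1. The last unit of that chain is input $v$ of the circuit. These last units form layer $0$. Clearly $V_*=0$.

For a Boolean vector $y$ with $y_0=1$, define the following phases.

- $(\mathrm C_k)$, for $0\le k\le L$: chain $v$ has a pulse at $k$ if $y_v=1$ and vanishes otherwise. Layers $1,\dots,D-1$ vanish.
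- $(\mathrm G_l)$, for $0\le l<D$: layer $l$ equals $c_l$ times its truth values on input $y$. If layer $l+1$ contains a non-buffer, its entries are at most $c_{l+1}/2$. All other units vanish.

Note that $(\mathrm C_L)$ is the same as $(\mathrm G_0)$. In phase $(\mathrm C_k)$ with $k<L$, the entries of layer $0$ are at most $(\gamma/\theta)c_0<3c_0/4$. Every gate therefore takes its first action, and Lemma 4.1 gives $(\mathrm C_{k+1})$.

In phase $(\mathrm G_l)$, the only units that take their second action are the gates of layer $l+1$ with truth value $1$. Indeed, layer $l+2$ can read nonzero entries only if layer $l+1$ contains a non-buffer. In that case layer $l+2$ consists of buffers, whose inputs would have to exceed $3c_{l+1}/4$.

Layer $l$ vanishes from the first sweep on. Hence layer $l+1$ equals $c_{l+1}$ times its truth values from the second sweep on. If layer $l+2$ contains a non-buffer, then layer $l+1$ consists of buffers, and its entries are always at least $c_{l+1}-\gamma c_l=-c_{l+1}/3$. The entries of layer $l+2$ are then at most $\gamma c_{l+1}/3<c_{l+2}/2$.

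If $l+1<D$, the first buffer layer after layer $l+1$ stays at zero, and so do the later layers and the chains. This gives $(\mathrm G_{l+1})$. If $l+1=D$, the heads are at most $1$ in every sweep, which gives $(\mathrm C_0)$ with $F(y)$ in place of $y$.

Start with the heads equal to $y$ and all other units zero. Every $L+D$ iterations apply $F$ once, and all margins are bounded away from zero. The run reaches $0$ if the network halts. Otherwise the head of chain $0$ equals $1$ infinitely often. ∎

With lookahead, we use a loop that keeps repeating the same wrong decision. Its error drives the gates until the network switches it off.

**Proposition 5.3.** If $h\ge2$ and $\rho>1$, every network is simulated by a turn-based game with at most two actions per state.

*Proof.* Let $\eta>0$ be a small rational number, and set
$$\beta=\gamma(1-\eta),\qquad w=\beta\sigma_{m-1},\qquad e=\gamma^{h-1}w.$$
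Use one unit $q$. For each node $v$, with inputs $u$ and $u'$, use units $z_v=d_{v,0}$ and $d_{v,1},\dots,d_{v,h-1}$. The rules are
$$\begin{aligned}
q&\leftarrow\min\{e+\gamma d_{0,h-2},\ 1+\gamma q\},\\
z_v&\leftarrow\max\{\beta q+\eta\ell_v,\ -\beta q\},\qquad \ell_v=c_v+\tfrac\gamma2(d_{u,h-1}+d_{u',h-1}),\\
d_{v,j}&\leftarrow\gamma d_{v,j-1}.
\end{aligned}$$
Here $c_v=\gamma^hw/2$ for AND and $c_v=-\gamma^hw/2$ for OR. Start from $q=\sigma_m$ and $z_v=(1-2y_v)w$, with all other units zero. All sweeps are bounded, so $|\ell_v|\le B$ for a constant $B$ independent of $\eta$ and of the network.

We will maintain, in every sweep,
$$q\ge0,\qquad d_{0,j}\ge-\gamma^jw\quad(0\le j\le h-1). \tag{5}$$
A sweep preserves (5) whenever the new value of $z_0$ is at least $-w$. This is automatic for a sweep of $T$ and for a sweep using the first action of $z_0$, since then $z_0\ge-B\eta$.

*Before halting.* Say that $V$ encodes $y$ if it satisfies (5), $V(q)=\sigma_m$, and
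$$V(z_v)=-w\ \text{ when }y_v=1,\qquad |V(z_v)-w|\le B\eta\ \text{ when }y_v=0 .$$
The rules give
$$W_k(q)=\min\{e+\gamma^{h-1}V_k(z_0),\ 1+\gamma T^{h-2}V_k(q)\}. \tag{6}$$
Suppose that $V_k$ encodes $y$ with $y_0=1$. Then $W_k(q)=0$. At $W_k$, the second action of $q$ is worth $1$, while the first is worth
$$e+\gamma^{h-1}TV_k(z_0)\ge(1-\eta)\rho-B\eta>1 .$$
Thus $q$ takes its self-loop and equals $\sigma_j$ after $j$ evaluation sweeps.

At $W_k$, the second action of $z_v$ is worth $0$, and the first is worth
$$\eta\big(c_v+\gamma^hw(1-y_u-y_{u'})+O(\eta)\big).$$
For small $\eta$, the second action is therefore chosen exactly when $f_v(y)=1$, with a uniform margin either way. After $j$ sweeps, the second action gives $z_v=-\beta\sigma_{j-1}\ge-w$, and the first gives $|z_v-\beta\sigma_{j-1}|\le B\eta$. Hence (5) persists and $V_{k+1}$ encodes $f(y)$.

If the network does not halt, the run is strict and $g(V_k)(z_0)\ge\beta\sigma_m+w-B\eta>0$ for all $k$. It therefore does not converge to $V_*$.

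*After halting.* If the network halts, then $V_k(z_0)\ge-B\eta$ for some $k$. By (6),
$$W_k(q)\ge e':=\min\{e-B\eta,1\}.$$
For small $\eta$ we have $\beta e'>B\eta$, so every $z_v$ takes its first action. By induction, $z_0\ge-B\eta$ in all later sweeps. Eventually $q\ge e'$ in every sweep, and the second actions of the $z_v$ are never optimal again.

Delete those actions. The unbarred states and the sink then form a Markov decision process for the minimizer. It remains to recall why (1) converges in such a process, whose operator we denote by $\hat T$. Let $b(W)=\|(\hat TW-W)_+\|$. For $\pi$ greedy for $W$ and $Y=T_\pi^jW$ with $1\le j\le\infty$, the inequality $\hat T\le T_\pi$ and (2) give
$$b(Y)\le\gamma b(W),\qquad \hat T^jW\le Y\le\hat TW+\frac{\gamma\,b(W)}{1-\gamma}\mathbf 1 .$$
Lookahead sweeps are the case $j=1$. Thus $b$ tends to zero geometrically, and the two bounds on $Y$ force convergence to the fixed point of $\hat T$. Since $T$ and $\hat T$ agree along the tail of the run, the limit is $V_*$. ∎

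### B. The Boundary Case

**Proposition 5.4.** If $\lambda=1$, some game of the class has a run that does not converge to $V_*$.

*Proof.* *(a) General games, $h=1$.* Apply the construction of Proposition 5.1 to the one-node network. Now $t=\gamma$, and the weak form of Lemma 3.3 gives a run that alternates between $1$ and $-1$.

*(b) Both classes, $h\ge2$.* We allow any $\rho\ge1$. Choose $\delta\in[0,\gamma]$ with $\gamma^{h-1}\delta\le\rho-1$, and consider the deterministic game
$$\begin{aligned}
q&\leftarrow\min\{\gamma^h\sigma_{m-1}+\gamma d_{h-2},\ 1+\gamma q\},\\
d_0&\leftarrow\max\{\gamma q-\delta,\ -\gamma q\},\\
d_j&\leftarrow\gamma d_{j-1}\qquad(1\le j\le h-2).
\end{aligned} \tag{7}$$
Start from $q=\sigma_m$ and $d_0=-\gamma\sigma_{m-1}$, with the other units zero. The calculation in Proposition 5.3 applies with $\beta=\gamma$ and with $-\delta$ in place of $\eta\ell_0$. It gives $W_k(q)=0$, and it shows that both second actions are greedy, with margins $\rho-1-\gamma^{h-1}\delta$ and $\delta$. Evaluating them restores the initial values of $q$ and $d_0$. The residual at $d_0$ is always $\gamma(\sigma_m+\sigma_{m-1})-\delta>0$.

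*(c) Turn-based games, $h=1$, $m=\infty$.* We allow any $\gamma\ge1/2$. With indices modulo $3$, let
$$x_v\leftarrow\max\{(1-\gamma)-\gamma x_{v+1},\ -(1-\gamma)-\gamma x_{v+2}\}. \tag{8}$$
At $(x_0,x_1,x_2)=(1,-1,1-2\gamma)$, units $0$ and $1$ strictly prefer their first action. Unit $2$ prefers its second action by the margin $4\gamma-2\ge0$. The value of this pair is $(1-2\gamma,1,-1)$, a cyclic shift of the initial vector. By symmetry, there is a run of period three.

*(d) Turn-based games, $h=1$, $2\le m<\infty$, $\gamma=1/2$.* Count sweeps modulo $3m$. For $R\in\{0,m,2m\}$, *block $R$* consists of the sweeps starting at times $R,\dots,R+m-1$. For $1\le j\le2m$, introduce the units
$$x_{R,j}\leftarrow
\begin{cases}
\max\Big\{\dfrac{1+x_{R-m,\,j+m-1}}2,\ \dfrac{-1-x_{R-m,\,m-1}}2\Big\},& j\le m+1,\\[3mm]
\min\Big\{\dfrac{-1-x_{R+m,\,2m-1}}2,\ \dfrac{1+x_{R+m,\,j-m-1}}2\Big\},& j\ge m+2.
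\end{cases}$$
Let a unit of the first kind use its second action only in block $R-m$. Let a unit of the second kind use it only in block $R+m$. These sweeps are contractions that preserve the cube $[-1,1]^{6m}$, so they have a periodic orbit in that cube. We claim that on this orbit
$$x_{R,j}=-1\ \text{ at time }R,\qquad x_{R,j}=1\ \text{ at time }R+j. \tag{9}$$

For a unit of the first kind, the value at time $R$ comes from the second action and the value at time $R+j$ comes from the first. For a unit of the second kind, it is the other way around. In all four cases, the successor $x_{R',j'}$ is read at time $R'+j'$, and the value $1$ there yields the value required in (9). Each absolute deviation from (9) is thus half of another such deviation, so all of them vanish.

The first action of every unit is greedy throughout the cube. At the start of the block in which the second action is used, both successors equal $-1$ by (9), so both actions are worth $0$. The orbit is therefore a run. It does not converge, because $x_{0,m}$ equals $-1$ at time $0$ and $1$ at time $m$. ∎

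### C. The Convergence Dichotomy

**Theorem 5.1.** Fix $\gamma$, $h$, $m$, and either the class of general games or the class of turn-based games.

1. Every run on every game of the class converges to $V_*$ if and only if $\lambda<1$.
2. If $\lambda>1$, then for suitable state and action sets there is a nonempty open set of data $(r,P,V_0)$ on which the run is unique and does not converge to $V_*$. This set can be chosen to contain a point with $V_0=0$.
3. If $\lambda>1$ and $\gamma$ is rational, it is PSPACE-hard to decide, given a rational game and initial vector, whether the run converges to $V_*$ under the tie rule of Section V-A. For turn-based games with $m=\infty$, the problem is PSPACE-complete.

*Proof.* The first statement follows from Theorem 4.1, Proposition 5.4, and Propositions 5.1–5.3 applied to a network that does not halt.

For the second statement, take a strict run that does not converge to $V_*$. Replace the rewards by
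$$r(s,a,b)+\gamma\sum_{s'}P(s'\mid s,a,b)V_0(s')-V_0(s).$$
This shifts all iterates and $V_*$ by $-V_0$ and preserves the margins, so we may assume $V_0=0$. Now perturb the data by at most $\varepsilon$. As long as the same pairs are selected, the perturbed run satisfies
$$\|V'_{k+1}-V_{k+1}\|\le\gamma\|V'_k-V_k\|+O(\varepsilon).$$
Hence $V'_k-V_k$ and $W'_k-W_k$ are $O(\varepsilon)$, uniformly in $k$. For small $\varepsilon$, strictness and induction show that the same pairs are selected forever. Since $V_*$ also moves by $O(\varepsilon)$, the perturbed run does not converge to it.

The hardness claim follows from Propositions 5.1–5.3. For turn-based games with $m=\infty$, the pure pair $\pi_k$ determines $V_{k+1}$ and $\pi_{k+1}$ in polynomial time. There are at most exponentially many pure pairs. The run therefore converges to $V_*$ exactly when $TV_k=V_k$ within exponentially many iterations, which can be checked in polynomial space. ∎

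Unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time test can therefore characterize the convergent instances at any rational discount factor above the threshold.

## VI. NUMERICAL EXAMPLES

The following examples are exact calculations. The table lists the discount factor at which $\lambda=1$. Convergence is guaranteed precisely below this value.

| $(h,m)$ | General games | Turn-based games |
|---|---|---|
| $(1,\infty)$ | $1/3$ | $1/2$ |
| $(1,2)$ | $\sqrt2-1$ | $1/2$ |
| $(2,\infty)$ | $1/2$ | $1/2$ |
| $(2,2)$ | $(\sqrt5-1)/2$ | $(\sqrt5-1)/2$ |

Small games attain both thresholds of the original algorithm. The game (8) has six states, deterministic transitions and alternating moves, and it cycles without ties for every $\gamma>1/2$. In the general class, two states suffice. Let their values be $x$ and $-x$. Give the first state the matrix
$$\begin{pmatrix}\gamma x-(1-\gamma)&\gamma x\\-\gamma x&\gamma x+(1-\gamma)\end{pmatrix},$$
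and give the second state its negated transpose. For $\gamma>1/3$, the upper-left entry is a strict saddle point at $x=1$, and evaluating it gives $x=-1$. At $x=-1$, the lower-right entry is a strict saddle point, and evaluating it gives $x=1$.

For exact evaluation and $\gamma\ge1/2$, convergence is guaranteed in either class if and only if
$$h>\frac{\ln\big(2/(1-\gamma)\big)}{\ln(1/\gamma)} .$$
The least sufficient depth is $29$ for $\gamma=0.9$ and $528$ for $\gamma=0.99$. At every smaller depth $h\ge2$, the algorithm fails on the deterministic game (7), which has $2h$ states.

## VII. CONCLUSIONS

We determined the exact convergence region and worst-case rate of naive policy iteration for every lookahead depth and evaluation length, in both general and turn-based zero-sum Markov games. The upper bounds come from comparisons through mixed policy pairs, and the lower bounds come from games that attain those comparisons. Above the threshold, failure persists under perturbation and convergence is PSPACE-hard to decide. The analysis assumes exact tabular updates, and the corresponding thresholds for sampled evaluation and function approximation remain to be determined.
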